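# Revisiting Stochastic Rounding: Unbiased Floating-Point Updates Can Make SGD Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic rounding is a standard way to train low-precision weights without a master copy, and it is usually justified by its lack of bias. We ask: *if SGD converges in exact arithmetic, must it at least stay bounded when its floating-point weights are rounded stochastically?* The answer is no, even for noiseless, well-conditioned least squares. For random sign data with dimension $d$, sample size $n$, batch size $b$, machine epsilon $\epsilon$ and learning rate $\alpha$, we show that stability is governed by

$$\chi=\frac{\epsilon d}{\sqrt{bn}}+\frac{\epsilon^2d}{b\log(2+\epsilon^2/\alpha)}.$$

When $\chi$ is large, the expected weights converge to the optimum while almost every run diverges exponentially, at rate $\Theta(\alpha\sqrt\chi)$ per step. When $\chi$ is small, training is stable, and we determine its limiting error up to constants. For $n$ proportional to $d$, the critical dimension is $\Theta(b\epsilon^{-2})$, however small the learning rate. A Kahan-style buffer extends stability to dimensions of order $b\epsilon^{-4}$.

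## 1 Introduction

Zamirai et al. [1] traced the accuracy loss of pure BFloat16 training to weight updates that are erased by nearest rounding. They studied two repairs, stochastic rounding and Kahan summation. Their argument for the first concerns the mean: unbiased rounding lets the expected weights advance as the exact weights would. For least squares, this holds exactly.

A training run produces one sample of the weights, however, and floating-point spacing grows with the weights. Rounding noise can therefore enlarge the weights, which enlarges the noise. Analyses that assume a fixed maximal spacing exclude this feedback. We determine, up to absolute constants, when it overwhelms SGD on a random least-squares problem.

- In Section 3.1, we give the stability threshold, the almost-sure growth rate above it, and the limiting error below it. Each has matching upper and lower bounds.
- In Section 3.2, we show that compensated updates converge over a wide range of dimensions in which stochastic rounding alone diverges.
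- In Section 4, we give an instance with explicit constants in the actual BFloat16 format, including subnormals.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

**Floating-point Numbers.** Let $\mathbb F$ be the binary numbers with a $p$-bit significand, and let $\epsilon=2^{-p}\le1/8$. BFloat16 has $p=8$. Outside Section 4, the exponent is unbounded, as in the theory of [1]. Adjacent nonzero numbers $v,v'$ satisfy $\epsilon|v|\le|v-v'|\le2\epsilon|v|$. Stochastic rounding, $\mathrm{SR}$, sends a real number to one of its two neighbors so as to preserve its mean. It acts independently across coordinates and steps.

**Training Problem.** Fix $w^*\in\mathbb R^d$. Draw $x_1,\dots,x_n$ independently and uniformly from $\{\pm1\}^d$, and use the sample losses $\frac12(x_i^\top(w-w^*))^2$. These satisfy the interpolation and smoothness assumptions of [1] with $L=d$. The Hessian is $H=\frac1n\sum_ix_ix_i^\top$. We also allow $n=\infty$, meaning fresh samples at every step and $H=I$.

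Let $g_t$ be the exact gradient on a batch of size $1\le b\le d$, drawn with replacement. Starting at $w_0\in\mathbb F^d\setminus\{w^*\}$, we run

$$w_{t+1}=\mathrm{SR}(w_t-\alpha_tg_t),\qquad 0<\alpha_t\le\frac1{2d}.\tag{1}$$

The schedule is deterministic, and $T_t=\sum_{k<t}\alpha_k$. We assume that a nonzero optimum is not unusually close to the grid:

$$\|w-w^*\|\ge\epsilon\|w^*\|/10\quad\text{for every }w\in\mathbb F^d.\tag{A}$$

This holds for $w^*=0$. By the law of large numbers, it also holds with probability tending to one as $d$ grows for the uniform $[0,100)$ weights used in [1].

**Motivating Observations.** Unbiasedness gives

$$\mathbb Ew_t-w^*=\prod_{k<t}(I-\alpha_kH)(w_0-w^*),$$

so the mean does not depend on the precision. The fluctuations do.

Take scalars $w\in\mathbb F$ and $u\in\mathbb R$, and put $D=\mathrm{SR}(w+u)-w$. Since $w$ is representable, $D$ is zero or has the sign of $u$. When it is nonzero,

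$$\epsilon|w|\le|D|\le|u|+2\epsilon|w+u|.$$

Therefore

$$\mathbb E|D|=|u|,\qquad \epsilon|w||u|\le\mathbb ED^2\le\tfrac54u^2+2\epsilon|w||u|.\tag{2}$$

The second moment is of first order in the update, just like the progress made by SGD. Lowering the learning rate does not improve their ratio.

## 3 Unbiased Updates Are Not Enough

### 3.1 Understanding the Instability of Stochastic Rounding

Define

$$\gamma=\frac{\epsilon}{\sqrt b},\qquad \chi_1=\frac{\gamma d}{\sqrt n},\qquad \chi_2=\frac{\gamma^2d}{\log(2+\epsilon^2/\alpha)},\qquad \chi(\alpha)=\chi_1+\chi_2,$$

with $\chi_2=0$ when $\alpha=0$. Put $\mathcal E=\epsilon\|w^*\|+\gamma\|w^*\|_1$. All proofs are in Appendix A.

**Theorem 1.** *Let $d\ge C$ and $n\ge Cd$, and assume (A). With probability at least $1-C\exp(-cd)$ over the data, the spectrum of $H$ lies in $[3/4,5/4]$ and the following statements hold for every initialization and schedule in (1).*

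*(a) Let $\alpha\ge0$ satisfy $\chi(\alpha)\ge C$. If $\alpha_t\ge\alpha$ for all $t$ and $T_t\to\infty$, then almost surely*

$$\liminf_{t\to\infty}\frac{\log\|w_t-w^*\|}{T_t}\ge c\sqrt{\chi(\alpha)}.$$

*(b) If moreover $\alpha_t=\alpha$ for all $t$, the corresponding limit superior is almost surely at most $C\sqrt{\chi(\alpha)}$.*

*(c) If $\alpha_t=\alpha$ for all $t$ and $\chi(\alpha)\le c$, then*

$$\mathbb E\|w_t-w^*\|\le C\exp(-\alpha t/4)\big(\|w_0-w^*\|+\gamma\|w_0\|_1\big)+C\mathcal E,$$

*and $\liminf_t\mathbb E\|w_t-w^*\|\ge c\,\mathcal E$.*

In all three cases $\mathbb Ew_t\to w^*$. Divergence occurs even for $w^*=0$, which the format stores exactly.

**Training on a Finite Dataset.** Taking $\alpha=0$ in (a) shows that if $Cd\le n\le c\epsilon^2d^2/b$, every schedule with $T_t\to\infty$ diverges. When $n$ is a fixed large multiple of $d$, the critical dimension is therefore $\Theta(b\epsilon^{-2})$. Equivalently, stability takes $\frac12\log_2(d/b)\pm O(1)$ significand bits. A larger batch can replace missing bits, but a smaller learning rate cannot.

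**Training on Fresh Samples.** When $n=\infty$, a small enough learning rate does restore stability. If $\epsilon^2d/b$ is large, the rate must be at most $\epsilon^2\exp(-c\epsilon^2d/b)$, and any admissible rate below $\epsilon^2\exp(-C\epsilon^2d/b)$ suffices. At a stable constant rate, even the mean then takes $\exp(\Omega(\epsilon^2d/b))$ steps to halve its error. Exact SGD takes $O(d)$ steps.

**Where the Threshold Comes From.** The following heuristic guides the proof. Put $r=\|w-w^*\|$ and $s=\gamma\|w\|_1$. Ignoring constants and measuring time by $T_t$,

$$\dot r\approx-r+s,\qquad \dot s\approx-s+\chi r.$$

The first relation comes from summing (2) over coordinates. The second is less direct, because stochastic rounding preserves the expected $\ell_1$ norm. Rounding concentrates the mass on a few coordinates, and instability requires that the others be refilled.

The off-diagonal entries of $H$ refill them at rate $\chi_1$. Gradient noise that carries weights across zero refills them at rate $\chi_2$. The larger eigenvalue of the system is $\sqrt\chi-1$.

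### 3.2 Stable Training with Compensation

The appendix of [1] also tests Kahan summation together with stochastic rounding. We analyze one such combination. Starting from a buffer $\delta_0=0$, set

$$y_t=\mathrm{SR}(-\alpha g_t-\delta_t),\qquad w_{t+1}=\mathrm{RN}(w_t+y_t),\qquad \delta_{t+1}=w_{t+1}-w_t-y_t.\tag{3}$$

Here $\mathrm{RN}$ is nearest rounding. The last quantity belongs to $\mathbb F^d$ and is computed exactly by the TwoSum algorithm [7]. Gradients are still evaluated at $w_t$.

**Theorem 2.** *Suppose $\|H-I\|\le1/4$, $\alpha\le1/(2d)$ and $d\le cb\epsilon^{-4}$. Then (3) satisfies*

$$\mathbb E\|w_t-w^*\|^2\le C\exp(-\alpha t/12)\|w_0-w^*\|^2+C\Big(\epsilon^2+\frac{\epsilon^4d}{b}\Big)\|w^*\|^2.$$

Thus, for $n\asymp d$ and $\epsilon^{-2}\ll d/b\ll\epsilon^{-4}$, the buffer turns almost-sure divergence into convergence to a small relative error.

## 4 An Explicit Instance in BFloat16

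Theorem 1 leaves its constants unspecified. The next result gives numbers for the actual format. It also shows that, with a finite exponent range, even exponentially small learning rates can fail on fresh samples.

**Theorem 3.** *Run (1) in BFloat16, including subnormals, with $d=2^{29}$, $b=1$, fresh samples, $w^*=0$ and $\|w_0\|\ge1$. Use any schedule with $\alpha_t\le2^{-40}$. If $T_t\ge250$, then with probability at least $1-10^{-10}$, some weight has reached magnitude $2^{127}$ by step $t$.*

This magnitude is within a factor of two of overflow. With the same schedule, exact SGD satisfies $\mathbb E\|w_t\|^2\le\exp(-250)\|w_0\|^2$.

## 5 Related Work

Li et al. [2] bound the error of SGD with stochastic rounding on a uniform grid. Li and De Sa [3] obtain upper bounds for logarithmic and floating-point grids under a smallness condition on the relative spacing. They use an estimate of the same form as the upper bound in (2). Ozkara et al. [4] identify a rounding penalty that survives as the learning rate vanishes, and they bound Adam's error in terms of the largest spacing. Wang and Mahoney [5] prove matching risk bounds when features are rounded and weights are exact.

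The closest lower bounds are those of Kim and Park [6]. They show that full-gradient descent on a bounded fixed-point grid can take exponentially long to hit a representable minimizer. They also use the scale $d/\sqrt n$ at which a sample covariance spreads sparse vectors, and they observe that diagonal Hessians contract an $\ell_1$ potential. Part (iii) of our Lemma 1 is a variant of their spreading inequality, proved with the compressible/incompressible decomposition of [8].

In their setting, the persistent error is of the order of one grid spacing per coordinate. Here the error is unbounded, and divergence occurs even with the identity Hessian. To our knowledge, neither this divergence nor its threshold has been established before. Our proof uses classical Foster–Lyapunov arguments, and Lemma 3 is a discrete form of the local-time calculation behind Tanaka's formula.

## 6 Conclusion

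On least squares with random sign data, stochastic rounding of floating-point weights preserves the mean trajectory of SGD but has a stability threshold of its own. Larger batches, longer significands and compensated updates all move that threshold. The results concern plain SGD, and we make no claim about adaptive optimizers or deep networks.

## A Theory Proofs

For one step from $w$, let $h=\alpha_t$ and write

$$e=w-w^*,\quad r=\|e\|,\quad G=He,\quad s=\gamma\|w\|_1,\quad u=-hg_t,\quad D=w'-w.$$

A prime marks the value after the step, and $\Delta$ marks an increment. Expectations in one-step estimates are conditional on the current state, so $\mathbb ED=-hG$. Put $\beta=d/\sqrt n$, so that $\chi_1=\gamma\beta$.

We use Khinchin's inequality: $\mathbb E|x^\top v|\ge\|v\|/\sqrt2$ for a uniform sign vector $x$ [10].

### A.1 Three Lemmas

**Lemma 1.** *If $d\ge C$ and $n\ge Cd$, then with probability at least $1-C\exp(-cd)$:*

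*(i) $\|H-I\|\le C_1\sqrt{d/n}\le1/4$, and hence $\|(H-I)v\|_1\le C_1\beta\|v\|$ for all $v$;*

*(ii) $\frac1n\sum_i|x_i^\top v|\ge\|v\|/32$ for all $v$;*

*(iii) $\|w\|_1+\|G\|_1\ge\beta r/256$ for all $w$.*

*Proof.* The case $n=\infty$ is immediate. For finite $n$, (i) is the covariance estimate for independent isotropic subgaussian rows [9, Theorem 4.6.1], which fails with probability at most $2\exp(-d)$. We take $C_1\ge1$.

For a fixed unit vector $v$, the Paley–Zygmund inequality gives $\Pr(|x^\top v|\ge1/2)\ge3/16$. By Hoeffding's inequality, the average in (ii) is at least $1/16$ except with probability $\exp(-n/128)$. By (i), that average is 2-Lipschitz in $v$. A union bound over a $1/64$-net of the sphere proves (ii).

For (iii), choose signs $\sigma_j$ with $\sigma_jw_j^*\le0$, and define

$$F(v)=\sum_j\big(\sigma_j[(H-I)v]_j\big)_+.$$

By (i), $F$ is $C_1\beta$-Lipschitz. Fix a unit vector $v$ supported on a set $S$ of size $k\le d/2$. Let $X$ be the data matrix, and condition on its columns in $S$. We need only consider outcomes with $\|Xv\|\ge\sqrt n/2$, since (i) implies this.

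For $j\notin S$, the variables $\sigma_j[(H-I)v]_j=\sigma_j\langle X_j,Xv\rangle/n$ are independent and symmetric. Each is at least $1/(4\sqrt n)$ with probability at least $3/32$. Hoeffding's inequality gives $F(v)\ge\beta/128$ except with probability $\exp(-d/1024)$.

Set $\xi=1/(1024C_1)$. Choose $k\asymp d$ small enough that $\binom dk(3/\xi)^k\le\exp(d/2048)$, and take a union bound over a $\xi$-net of the $k$-sparse unit vectors. A unit vector with $\|v\|_1\le\xi\sqrt k$ is within $\xi$ of its restriction to its $k$ largest entries. It is therefore within $3\xi$ of the net, and $F(v)\ge\beta/256$.

If $\|e\|_1\le\xi\sqrt k\,r$, the identity $G-w=(H-I)e-w^*$ and the choice of signs give

$$\|G-w\|_1\ge F(e)\ge\beta r/256.$$

Otherwise $\|G\|_1\ge(\xi\sqrt k-C_1\beta)r\ge\beta r$, since $n/d$ is large. ∎

Through Section A.2, we fix data satisfying Lemma 1. Put $m_j=|G_j|+2r/\sqrt b$. Then $m_j\le4r$, and $\sum_jm_j^2\le Cdr^2/b$ because $b\le d$. Since the features are signs and $hd\le1/2$,

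$$\|u\|\le\frac r2,\qquad \|u\|_1\le\frac{\|e\|_1}2,\qquad \mathbb E\|u\|^2\le\frac h2e^\top He,\qquad \mathbb Eu_j^2\le h^2m_j^2.\tag{4}$$

Each gradient coordinate is the average $\bar Y$ of $b$ independent copies of a variable $Y$ with $\mathbb E|Y|\ge r/32$. Symmetrization, Khinchin's inequality and Cauchy–Schwarz give

$$2\mathbb E|\bar Y|\ge\frac{\mathbb E|Y|-|\mathbb EY|}{\sqrt{2b}}.$$

As $|\mathbb EY|\le\mathbb E|\bar Y|$, it follows that

$$\mathbb E|D_j|=\mathbb E|u_j|\ge chr/\sqrt b.\tag{5}$$

**Lemma 2.** *Always, $r'\asymp r$ and $\|w'\|_1+\|w^*\|_1\asymp\|w\|_1+\|w^*\|_1$. Moreover,*

$$chrs\le\mathbb E\|D\|^2\le Chr(r+s),\tag{6}$$

*and for every fixed vector $v$,*

$$\mathbb E\langle v,D\rangle^2\le Chr^2\|v\|^2,\qquad \mathbb E\langle v,D\rangle^2\le\|v\|_\infty^2\big(h\|e\|_1^2+\mathbb E\|D\|^2\big).\tag{7}$$

*Finally, $\Delta r=\langle e/r,D\rangle+J$ with $J\ge0$, and*

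$$\mathbb EJ\ge h(cs-Cr),\qquad \mathbb E\Delta r\le h\big(-r/3+2s+2\epsilon\|w^*\|\big).\tag{8}$$

*Proof.* Assumption (A) gives $\epsilon\|w\|\le11r$ and $\epsilon\|w'\|\le11r'$. The rounding error in coordinate $j$ is at most $2\epsilon\min(|w_j+u_j|,|w'_j|)$. Hence $r'\le25r$ and $r/2\le\|e+u\|\le23r'$. The $\ell_1$ claim follows from $\|w'\|_1\asymp\|w+u\|_1$, $\|e+u\|_1\asymp\|e\|_1$ and the triangle inequality.

The lower bound in (6) follows from (2) and (5). For the upper bound, (2) and (4) give

$$\mathbb E\|D\|^2\le\tfrac58h\,e^\top He+\tfrac52h\epsilon\|w\|r+4hrs.\tag{9}$$

Independence of the roundings gives

$$\mathbb E\langle v,D\rangle^2\le\mathbb E\langle v,u\rangle^2+\sum_jv_j^2\,\mathbb ED_j^2.$$

The first bound in (7) follows because $\mathbb E\|u\|^2$ and each $\mathbb ED_j^2$ are at most $Chr^2$. For the second, $|x^\top e|\le\|e\|_1$ and convexity give

$$\mathbb E\langle v,u\rangle^2\le h^2\|e\|_1^2\,v^\top Hv\le h\|e\|_1^2\|v\|_\infty^2.$$

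Splitting $D$ into components parallel and orthogonal to $e$ shows that

$$\frac{\|D\|^2-\langle e/r,D\rangle^2}{2r'}\le J\le\frac{\|D\|^2}{2r}.\tag{10}$$

The left side, with (6) and (7), gives the first part of (8). The right side, with (9), gives the second, since $\frac{11}{16}\cdot\frac34-\frac5{32}\ge\frac13$. ∎

**A smoothed $\ell_1$ norm.** Write $\chi=\chi(\alpha)$ and $\tau=\min(1,\chi^{-1/2})$. Suppose for now that $\alpha>0$ and $M:=\epsilon^2/\alpha\ge8$. Define

$$a=\frac{\alpha}{\epsilon\sqrt b},\qquad\theta=\gamma\tau,\qquad\ell=\log(1+\theta/a).$$

Since $\epsilon^2d\le M/2$, we have $\chi\le M$, and so $\sqrt M\le\theta/a\le M$. Thus $a\le\theta/2$, $\ell\ge1$ and $\gamma^2d/\ell\asymp\chi_2$. Set

$$\phi(z)=\frac1\ell\int_0^\theta\frac{\max(|z|,y)}{y+a}\,dy,\qquad\Phi=r\sum_j\phi(z_j),\qquad z_j=\frac{w_j}r.$$

Then $\phi(z)\ge|z|$, $|\phi'|\le1$ and $0\le\phi(z)-z\phi'(z)\le\theta/\ell$. The derivative $\phi'$ is Lipschitz, with

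$$\phi''(z)=\frac{\mathbf 1\{|z|<\theta\}}{\ell(|z|+a)}\quad\text{almost everywhere}.$$

Put

$$\pi_j=\phi'(z_j),\qquad q=\sum_j\big(\phi(z_j)-z_j\pi_j\big),\qquad B_j=\phi(z_j')-\phi(z_j)-\pi_j(z_j'-z_j)\ge0.$$

With $\mathcal B=r'\sum_jB_j$, direct substitution gives

$$\Phi=\langle\pi,w\rangle+qr,\qquad\Delta\Phi=\langle\pi,D\rangle+q\Delta r+\mathcal B,\qquad0\le\gamma q\le C\tau\chi_2.\tag{11}$$

**Lemma 3.** *If $h\ge\alpha$, then $\gamma\mathbb E\mathcal B\ge h\big(c\chi_2r-C(r+s)/\tau\big)$. If $h=\alpha$, then $\gamma\mathbb E\mathcal B\le Ch\chi_2(r+\tau s)$.*

*Proof.* Both bounds use $r'\asymp r$, $|\Delta r|\le\|D\|$ and the identity

$$D_j=r'(z_j'-z_j)+z_j\Delta r.\tag{12}$$

**Lower bound.** Fix $j$ with $|z_j|\le\theta/2$, and put $\lambda=(|z_j|+a)/2$. Within distance $\lambda$ of $z_j$, we have $\phi''\ge1/(3\ell\lambda)$. Hence $B_j\ge\eta(z_j'-z_j)/(3\ell)$, where $\eta(x)=x^2/(2\lambda)$ for $|x|\le\lambda$ and $\eta(x)=|x|-\lambda/2$ otherwise.

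The function $\eta$ is convex and even, and $\eta(x)\asymp\min(x^2/\lambda,|x|)$. In particular, $\eta(x+y)\le C(\eta(x)+\eta(y))$. Using (12) and $z_j^2/\lambda\le\theta$, we obtain

$$\eta(z_j'-z_j)\ge c\,\eta(D_j/r)-C\theta\|D\|^2/r^2.$$

Let $\mu=\mathbb E|D_j|/r$. By (5), $\mu\ge ch/\sqrt b\ge c\epsilon a$. Every nonzero value of $|D_j|/r$ is at least $\epsilon|z_j|$, so

$$\mathbb E\eta(D_j/r)\ge c\mu\min(\epsilon|z_j|/\lambda,1).$$

Jensen's inequality also gives

$$\mathbb E\eta(D_j/r)\ge\eta(\mu)\ge c\mu\min(\epsilon a/\lambda,1).$$

Since $\max(|z_j|,a)\ge\lambda$, one of these bounds is at least $c\epsilon\mu\ge ch\gamma$.

At most $2\|w\|_1/(\theta r)$ coordinates have $|z_j|>\theta/2$. Summing over the others and using (6),

$$\gamma\mathbb E\mathcal B\ge\frac{ch\gamma^2r}{\ell}\Big(d-\frac{2\|w\|_1}{\theta r}\Big)-\frac{Ch\gamma d\theta}{\ell}(r+s).$$

The claim follows from $\theta=\gamma\tau$ and $\tau^2\chi_2\le1$.

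**Upper bound.** We claim that, for every outcome,

$$\ell B_j\le\frac C{r^2}\Big(\frac{u_j^2}a+\frac{D_j^2}{|z_j|+a}+\theta\|D\|^2\Big).$$

If $|u_j|\ge|w_j|/4$, then $|z_j|+|z_j'|\le C|u_j|/r$, and $\phi''\le1/(\ell a)$ suffices. Otherwise $z_j$ and $z_j'$ have the same sign and comparable magnitudes. Between them,

$$\phi''\le\frac{C\,\mathbf 1\{|z_j|\le C\theta\}}{\ell(|z_j|+a)},$$

and (12) gives the claim.

By (2), $\mathbb ED_j^2/(|z_j|+a)\le\frac54\mathbb Eu_j^2/a+2\epsilon r\,\mathbb E|u_j|$. When $h=\alpha$, (4) bounds both $\sum_j\mathbb Eu_j^2/a$ and $\epsilon r\sum_j\mathbb E|u_j|$ by $Ch\gamma dr^2$. Together with (6), this yields

$$\mathbb E\mathcal B\le\frac{Chd}\ell\big(\gamma r+\theta(r+s)\big),$$

as required. ∎

For $\alpha=0$, take $\Phi=\|w\|_1$, $\pi=\operatorname{sign}(w)$ and $q=0$. Then (11) holds with some $\mathcal B\ge0$, and the lower bound of Lemma 3 is trivial.

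### A.2 Proof of Theorem 1

In parts (a) and (b) we may assume $\chi\ge9$, so $\tau=\chi^{-1/2}\le1/3$. If $\alpha>0$, this forces $M\ge8$, because $M<8$ implies $\epsilon^2d<4$ and $\chi<8$. Thus $\Phi$ is defined.

**A growing potential.** Let

$$W=\|w-\tau G\|_1,\qquad V=r+\gamma\tau\big(3W+\Phi+\|w^*\|_1\big).$$

We have $\gamma\tau^2\beta\le1$ and $\gamma\tau q\le C$. Lemma 1(i) and (11) therefore give

$$V\asymp r+\gamma\tau(\|w\|_1+\|w^*\|_1).\tag{13}$$

In particular, $V'\asymp V$ by Lemma 2.

Put $\sigma=\operatorname{sign}(w-\tau G)$. Convexity gives $\Delta W\ge\langle(I-\tau H)\sigma,D\rangle$. Consequently $\Delta V=\langle\zeta,D\rangle+J_V$, where $J_V\ge\gamma\tau\mathcal B\ge0$ and

$$\zeta=v+\gamma\tau\big(3(1-\tau)\sigma+\pi\big),\qquad v=(1+\gamma\tau q)\frac er-3\gamma\tau^2(H-I)\sigma.$$

Here $\|v\|\le C$. Apply the two bounds in (7) to the two parts of $\zeta$. With (6) and (13), this gives

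$$\mathbb E\langle\zeta,D\rangle^2\le ChV^2.\tag{14}$$

Next,

$$-\langle\sigma,G\rangle=\frac{W-\langle\sigma,w\rangle}\tau\ge\|G\|_1-\frac{2\|w\|_1}\tau.$$

Since $3(1-\tau)\ge2$ and $\|\pi\|_\infty\le1$, we get $\mathbb E\langle\zeta,D\rangle\ge h(\gamma\tau\|G\|_1-C(r+s))$. Lemmas 1(iii) and 3 now yield

$$\mathbb E\langle\zeta,D\rangle\ge h\big(c\tau\chi_1r-C(r+s)\big),\qquad\mathbb EJ_V\ge h\big(c\tau\chi_2r-C(r+s)\big).\tag{15}$$

**Passing to reciprocals.** Suppose $K\ge4$, $y\ge0$ and $1/K\le1+x+y\le K$. Then

$$\frac1{1+x+y}\le1-x-\frac y{2K}+Kx^2.\tag{16}$$

For $x\le1/2$, this follows by writing the left side as $1-x+\frac{x^2-(1-x)y}{1+x+y}$. For $x>1/2$, the left side is at most 1, and the right side is at least 1 because $y\le K$.

Apply (16) to $r'/r$ using (7) and (8), and to $V'/V$ using (14) and (15). Since $V\ge r$ and $\tau\chi=1/\tau$,

$$\mathbb E\Delta\frac1r\le\frac hr\Big(C-\frac{cs}r\Big),\qquad\mathbb E\Delta\frac1V\le\frac hr\Big(C+\frac{Cs}r-\frac c\tau\frac{r^2}{V^2}\Big).$$

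Let $Z=1/r+\kappa/V$, where $\kappa\le1$ is a sufficiently small absolute constant. Then $1/r\le Z\le2/r$, and

$$\mathbb E\Delta Z\le\frac hr\Big[C-\frac c\tau\Big(\frac{\tau s}r+\frac{r^2}{V^2}\Big)\Big].$$

If $r\ge\gamma\|w^*\|_1$, then (13) gives $V/r\le C(1+\tau s/r)$. The expression in round brackets is then bounded below by an absolute constant. For sufficiently large $\chi$, we conclude that

$$\mathbb EZ'\le(1-c_0h\sqrt\chi)Z\quad\text{whenever }r\ge\gamma\|w^*\|_1,\tag{17}$$

with $c_0>0$ absolute. For small $\kappa$ and large $\chi$, (8) and (15) also give, at every state,

$$\mathbb E\Delta(r+\kappa V)\ge hr.\tag{18}$$

**Part (a).** First suppose $w^*\ne0$, so that (A) bounds $r$ away from zero. Let $\nu$ be the first time that $r_t$ exceeds a given level. Since $r'\le Cr$, the process $r+\kappa V$ is bounded up to and including time $\nu$. Summing (18) shows that $\mathbb ET_\nu<\infty$, so $\nu$ is finite almost surely. As the level is arbitrary, $\liminf_tZ_t=0$.

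Put $z_*=1/(\gamma\|w^*\|_1)$ and $Y_t=\min(Z_t,z_*)$. Inequality (17) applies whenever $Z_t\le z_*$, and otherwise $Y_t$ cannot increase. Thus both $Y_t$ and

$$Y_t\exp\Big(c_0\sqrt\chi\sum_{k<t}\alpha_k\mathbf 1\{Z_k\le z_*\}\Big)$$

are nonnegative supermartingales. The first converges almost surely, and its limit must be zero. The indicator is therefore eventually 1. The second is almost surely bounded, so

$$1/r_t\le Z_t=O\big(\exp(-c_0\sqrt\chi\,T_t)\big),$$

with a finite random implied constant.

If $w^*=0$, then (17) holds everywhere. The same bound follows from the second supermartingale with $z_*=\infty$.

**Part (b).** Let $h=\alpha$. From $G=w-w^*+(H-I)e$ and (11),

$$\langle\pi,G\rangle\ge\Phi-qr-\|w^*\|_1-C_1\beta r.$$

Also, (8) and (A) give $\mathbb E\Delta r\le C\alpha(r+s)$. By (11) and Lemma 3,

$$\gamma\mathbb E\Delta\Phi\le\alpha\big(-\gamma\Phi+\gamma\|w^*\|_1+C\chi(r+\tau s)\big).\tag{19}$$

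This estimate holds whenever $M\ge8$, whatever the size of $\chi$.

Since $s\le\gamma\Phi$, the potential $P=r+\gamma\tau\Phi+\gamma\|w^*\|_1$ satisfies $\mathbb EP'\le(1+C\alpha\sqrt\chi)P$. Hence $P_t\exp(-C\alpha\sqrt\chi\,t)$ is a nonnegative supermartingale and is almost surely bounded. This proves (b).

**Part (c).** Now $\chi$ is small and $\tau=1$. If $M\ge8$, put $P=r+4\gamma\Phi$. Combining (8) and (19),

$$\mathbb E\Delta P\le\alpha\big(-r/3-2\gamma\Phi+C\chi(r+\gamma\Phi)+4\mathcal E\big)\le\alpha(-P/4+4\mathcal E).$$

If $M<8$, then $\gamma^2d\le\chi\log10$, so $2s\le2\gamma\|w^*\|_1+r/12$. In this case (8) gives the same final inequality with $P=r$. In both cases $r\le P\le C(r+s)$, and iteration proves the upper bound.

For the lower bound, (8) and Jensen's inequality give

$$\mathbb Er_{t+1}\ge(1-C\alpha)\mathbb Er_t+c\alpha\gamma\|\mathbb Ew_t\|_1.$$

Here $C\alpha<1$ because $d$ is large. Since $\mathbb Ew_t\to w^*$, we obtain $\liminf_t\mathbb Er_t\ge c\gamma\|w^*\|_1$. Assumption (A) supplies the other term of $\mathcal E$. ∎

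### A.3 Proof of Theorem 2

Nearest rounding ensures $\|\delta\|\le\epsilon\|w\|\le\epsilon(r+\|w^*\|)$. Put $v=e-\delta$. By (3),

$$v'-v=\mathrm{SR}(-\delta+u)+\delta.$$

We may therefore apply (2) with $-\delta_j$ in place of $w_j$. Using (4),

$$\mathbb E\Delta\|v\|^2\le-2\alpha\langle e-\delta,G\rangle+\tfrac58\alpha\,e^\top He+C\epsilon\alpha\sqrt{d/b}\,r\|\delta\|.$$

Let $\omega=\frac52\epsilon+C\epsilon^2\sqrt{d/b}$. The hypothesis on $d$ ensures $\omega\le1/2$. Since $\frac{11}8e^\top He\ge r^2$,

$$\mathbb E\Delta\|v\|^2\le-\alpha r^2+\alpha\omega r(r+\|w^*\|)\le-\frac\alpha4r^2+\alpha\omega^2\|w^*\|^2.$$

The bound on $\delta$ also gives $\|v\|^2\le3r^2+2\epsilon^2\|w^*\|^2$. Hence

$$\mathbb E\|v'\|^2\le(1-\alpha/12)\|v\|^2+2\alpha\omega^2\|w^*\|^2.$$

Iterate, and use $r\le\frac87(\|v\|+\epsilon\|w^*\|)$. ∎

### A.4 Proof of Theorem 3

Let $\mathbb B$ be the symmetric set of finite BFloat16 values, and let $N=|\mathbb B|\le2^{16}$. The gaps adjacent to $v$ lie between $\epsilon|v|$ and $\max(2\epsilon|v|,2^{-133})$, where $\epsilon=2^{-8}$.

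Stop the process when $\|w\|_\infty\ge2^{127}$ or $r<2^{-100}$. Before stopping, $\|u\|_\infty\le2^{-11}\|w\|_\infty$, so the next step cannot overflow. Also $\|u\|\le2^{-11}r$. For every choice of rounding directions,

$$\|D\|\le\|u\|+2\epsilon\|w+u\|+2^{-133}\sqrt d\le r/100.$$

We have $hr/\sqrt2\le\mathbb E|u_j|\le hr$. The argument for (2), followed by Cauchy–Schwarz for the upper bound, gives

$$\frac{\epsilon hr\|w\|_1}{\sqrt2}\le\mathbb E\|D\|^2\le\frac r{100}\mathbb E\|u\|\le232hr^2.$$

As in Lemma 2,

$$\mathbb E\langle w/r,D\rangle^2\le h^2dr^2+hr^2/100\le0.011hr^2.$$

Now (10), which also shows $J\le\|D\|/200$, yields

$$\mathbb E\Delta r\ge h\big(\epsilon\|w\|_1/3-1.01r\big),\qquad\mathbb E(\Delta r)^2\le0.034hr^2.$$

Define

$$\psi(x)=\frac1N\sum_{v\in\mathbb B}(|x-v|-|v|),\qquad V=r+\frac\epsilon6\sum_j\psi(w_j).$$

The function $\psi$ is 1-Lipschitz, and $0\le\psi(x)\le|x|$. Thus $r\le V\le17r$ and $|\Delta V|\le0.17r$.

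In the sum defining $\psi(w_j)$, the term $v=w_j$ increases by $|D_j|$. By Jensen's inequality, every other term decreases in expectation by at most $|\mathbb ED_j|=h|w_j|$. Therefore

$$\mathbb E\Delta V\ge h\Big[\Big(\frac{\epsilon d}{6\sqrt2N}-1.01\Big)r+\frac\epsilon6\|w\|_1\Big]\ge hV.$$

Independence of the roundings gives

$$\mathbb E\|D\|_1^2\le\mathbb E\|u\|_1^2+\mathbb E\|D\|^2\le(2^{18}+232)hr^2.$$

Hence $\mathbb E(\Delta V)^2\le2(0.034+0.112)hr^2\le0.3hV^2$. Since $1/(1+x)\le1-x+\frac54x^2$ for $|x|\le0.17$, we conclude that

$$\mathbb E[1/V']\le(1-h/2)/V.$$

The stopped process $\exp(T_t/2)/V_t$ is thus a nonnegative supermartingale with initial value at most 1. By the maximal inequality, the probability of stopping with $r<2^{-100}$ is at most $17\cdot2^{-100}$.

Before stopping, $V<2^{146}$. The probability of not having stopped when $T_t\ge250$ is therefore at most $2^{146}\exp(-125)<5\cdot10^{-11}$. The two probabilities sum to less than $10^{-10}$. ∎
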